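# One Ranking for All Sizes: The Harmonic Price of Fairness in Diversity Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The greedy algorithm for max-min diversity maximization returns a ranking in which every prefix is a $\frac12$-approximation for its own size. We ask whether this survives fairness constraints. The data are divided into $m$ groups, and each page of the ranking must contain $k_i$ elements of group $i$. No ranking can in general compete with the best fair solution of every size, so we compare the first $q$ pages with the best fair solution that is $\lambda$ times larger. We determine exactly how large $\lambda$ must be. For $k_1\le\dots\le k_m$, the threshold is $\lambda^*=\sum_j k_j/(k_1+\dots+k_j)$, which is the harmonic number $H_m$ for equal quotas. Below $\lambda^*$ no positive ratio is possible, even on the line. At $\lambda^*$ the ratio $\frac12$ is attainable in every metric space and is optimal. For equal quotas, we attain ratio $\frac12$ with $\lambda=H_m+O(\log\log m)$ in randomized polynomial time. We also give a polynomial-time algorithm at the exact threshold for two groups, and one-pass streaming algorithms for any $m$.

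**Index Terms:** algorithmic fairness, diversity maximization, incremental approximation, ranking, streaming algorithm

## I. Introduction

Search engines and recommender systems often summarize a large result set by a few dissimilar elements. *Max-min diversity maximization* models this task by asking for $k$ elements whose smallest pairwise distance is as large as possible. *Fair diversity maximization* (FDM) also prescribes the number $k_i$ of elements taken from each of $m$ groups [2]. Wang, Fabbri, and Mathioudakis [1] gave the streaming algorithms SFDM1 and SFDM2 for FDM. They compared these with the unconstrained greedy algorithm GMM [3], [4] over a range of solution sizes, and they contrasted equal with proportional quotas.

GMM has a property that such a comparison does not show: its solutions are *nested*. A user who asks for a second page of results keeps the first, and the two pages together are again a $\frac12$-approximation. Known FDM algorithms solve each size separately. This paper asks: **is there one ranking that is fair and diverse after every page?**

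Taken literally, the answer is no. Put red elements at $0,1,2$ and blue elements at $2+\eta^2,\,3,\,3+\eta,\,3+2\eta$, for a small $\eta>0$. Let each page hold one element of each color. The best two-page solution has diversity at least $1$, and the best three-page solution has diversity at least $\eta$. If the first two pages omit $2+\eta^2$, their diversity is at most $2\eta$. If they include it, the first three pages have diversity $\eta^2$.

We therefore compare the first $q$ pages with the best fair solution of $\lambda q$ pages, and call $\lambda$ the *dilation*. For equal quotas, the direct adaptation of GMM needs dilation about $m$. The right answer is exponentially smaller.

**Our Contributions:** Let $k_1\le\dots\le k_m$, $k=\sum_i k_i$, $w=k/k_1$, and
$$\lambda^*=\sum_{j=1}^m\frac{k_j}{k_1+\dots+k_j}.\tag{1}$$

- We prove that every instance has a fair ranking with ratio $\frac12$ and dilation $\lambda^*$. A smaller dilation allows no positive ratio, and a ratio above $\frac12$ needs dilation at least $\lambda^*+1$. Equal quotas uniquely minimize $\lambda^*$, at $H_m=1+\frac12+\dots+\frac1m$.
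- We show that without dilation, a constant ratio is compatible with giving every group a $1/\lambda^*$ fraction of its quota, and with no larger fraction.
- We give a polynomial-time algorithm FDR1 for $m=2$, with ratio $\frac14$ and dilation $\lambda^*$. For arbitrary $m$, our randomized polynomial-time algorithm FDR2 has ratio $\frac12$ and dilation $\ln w+O(\log\log w)$. For equal quotas, this dilation is optimal up to the lower-order term.
- We obtain ratio $\frac{1-\varepsilon}{6}$ for all pages in one pass, using only the elements that SFDM2 stores for the largest size.

Section II reviews earlier work, and Section III defines the problem. Section IV proves the threshold, Section V gives the algorithms, and Section VI lists what remains open. The results are theoretical, and we report no experiments.

## II. Related Work

Moumoulidou et al. [2] introduced FDM and gave a $\frac1{3m-1}$-approximation. Addanki et al. [5] improved this to $\frac1{m+1}$ and introduced the ball LP that we use. Wang et al. [6] obtained $\frac{1-\varepsilon}5$ in exponential time. Recently, Mahabadi et al. [7] obtained $\frac16$ in time $2^{O(m2^m)}\mathrm{poly}(n)$, and Ansari et al. [8] obtained $\frac14$ for constant $m$ and $\frac12$ for $m=2$. Mestre et al. [9] round the ball LP with ratio $\frac14$ in time $2^{O(k)}\mathrm{poly}(n)$, and with ratio $\frac12$ in polynomial time when large quotas may be slightly violated. Streams and sliding windows are treated in [1], [5], [10]. All of these results concern one quota vector. By the example above, even exact solutions for each size cannot be made nested.

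Nested solutions are well studied for clustering and covering [11], [12]. Rankings with group constraints on their prefixes have been studied for additive utilities [13]. We know of no earlier work on nested solutions for FDM.

Several of our tools come from other areas. The upper bound uses the Hall theorem for hypergraphs of Aharoni and Haxell [14]. The lower bound adapts the shrinking sets of Azar, Naor, and Rom [15] for online load balancing. Here the input is known in advance, and distance scales replace their adversary. FDR2 equalizes acceptance probabilities by simulation, an idea from stochastic matching [16], [17]. It bounds dependencies by counting monotone paths, as in [18]. Its guarantee resembles the theorem of Loh and Sudakov [19] on independent transversals in locally sparse graphs. That theorem bounds all conflicts of a vertex, whereas we bound only the conflicts with earlier pages.

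## III. Preliminaries

### A. Fair Diverse Ranking

Let $(X,d)$ be a metric space with $n$ elements, partitioned into groups $X_1,\dots,X_m$ with $m\ge2$. Write $d(x,S)=\min_{x'\in S}d(x,x')$, with $d(x,\emptyset)=\infty$, and $B(x,r)=\{x'\in X:d(x,x')<r\}$. The diversity $div(S)$ is the least distance between distinct elements of $S$. We repeatedly use the fact that if $div(S)\ge 2r$, then a ball of radius $r$ contains at most one element of $S$.

The quotas are integers $1\le k_1\le\dots\le k_m$, and $k$, $w$, and $\lambda^*$ are as in Section I. Note that $w\ge m$. For real $s\ge1$, let $\mathtt{OPT}_f(s)$ be the largest diversity of a set with $\lceil sk_i\rceil$ elements from each $X_i$. This function is non-increasing, and $\mathtt{OPT}_f(1)$ is the FDM optimum.

**Definition 1 (Fair Diverse Ranking).** A *fair ranking* with $P$ pages is a sequence of disjoint sets $R_1,\dots,R_P$ with $|R_q\cap X_i|=k_i$ for all $q$ and $i$. Its prefixes are $S_q=R_1\cup\dots\cup R_q$. For $\alpha\in(0,1]$ and $\lambda\ge1$, it is *$(\alpha,\lambda)$-approximate* if
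$$div(S_q)\ge\alpha\cdot\mathtt{OPT}_f(\lambda q)\qquad\text{for all }q\in[P].$$

We assume $|X_i|\ge\lambda Pk_i$, so that the right-hand side is defined.

**Lemma 1.** *For distinct groups $i_1,\dots,i_\ell$, we have $\sum_{j}k_{i_j}/(k_{i_1}+\dots+k_{i_j})\le\lambda^*$. Moreover, $H_m\le\lambda^*\le1+\ln w$, and $\lambda^*=H_m$ exactly when all quotas are equal.*

*Proof.* Appending the missing groups increases the sum. Suppose that two adjacent quotas $a\le b$ follow a prefix of total $W$. Placing $a$ first rather than $b$ increases the sum by
$$\frac{ab(b-a)}{(W+a)(W+b)(W+a+b)}\ge0.$$
Hence the increasing order maximizes the sum. Let $W_j=k_1+\dots+k_j$. Then $k_j/W_j\ge1/j$, with equality exactly when $k_1=k_j$. Also $k_j/W_j\le\ln(W_j/W_{j-1})$ for $j\ge2$. Summing over $j$ gives the remaining claims. ∎

### B. The Greedy Ranking

The direct adaptation of GMM fills each position with the element of the required group that is farthest from those already chosen. It is $(\frac12,w)$-approximate. Indeed, on page $q$ fewer than $qk$ elements have been chosen, while a solution attaining $\mathtt{OPT}_f(wq)$ has at least $qk$ elements in each group. One of these is at distance at least $\mathtt{OPT}_f(wq)/2$ from every chosen element.

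This analysis is essentially tight. Let all $k_i=1$. For $j<m$, take nearly coincident elements $a_j\in X_j$ and $b_j\in X_m$, with different pairs at distance $2$. Give each group $j<m$ another $m-1$ elements, each at distance $1$ from everything else. Then $\mathtt{OPT}_f(m-1)\ge1$. Started at $a_1$, the greedy rule picks $a_2,\dots,a_{m-1}$, and its first page ends with diversity nearly zero.

### C. Fractional Plans

**Definition 2 (Plan).** A *plan* with dilation $\lambda$ consists of radii $r_1\ge\dots\ge r_P>0$ and weights $y_q:X\to\mathbb R_{\ge0}$ such that, for all $q$, $i$, and $x\in X$,
$$y_q(X_i)=k_i,\qquad y_q(B(x,r_q))\le\frac1{\lambda q}.\tag{2}$$

For a single $q$, this is a rescaling of the ball LP of [5].

**Lemma 2.** *For rational $\lambda$, a plan with $r_q\ge\mathtt{OPT}_f(\lambda q)/2$ for all $q$ can be computed in polynomial time.*

*Proof.* Let $r_q$ be the largest pairwise distance for which (2) is feasible. Weights feasible for $q$ are feasible for $q-1$, so the radii are non-increasing. Take a solution attaining $\mathtt{OPT}_f(\lambda q)$, and spread weight $k_i$ uniformly over its elements of group $i$. This satisfies (2) at radius $\mathtt{OPT}_f(\lambda q)/2$. Rounding that radius up to the nearest pairwise distance changes no open ball. ∎

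## IV. The Optimal Dilation

### A. Upper Bound

Pages impose conflicts at different scales, and one early element can conflict with the choices of many later pages. The key observation is that every set of positions in the ranking has a Hall-type witness at a *single* scale.

**Theorem 1 (Aharoni and Haxell [14]).** *Let $\mathcal H_1,\dots,\mathcal H_N$ be finite hypergraphs. Suppose that for every nonempty $I\subseteq[N]$, the union $\bigcup_{t\in I}\mathcal H_t$ contains a matching $M_I$ such that no family of fewer than $|I|$ edges of this union meets every edge of $M_I$. Then there are pairwise disjoint edges $e_t\in\mathcal H_t$, $t\in[N]$.*

We use the following consequence. Let the vertices of a graph be partitioned into classes. If the union of any $j$ classes contains $j$ vertices with pairwise disjoint closed neighborhoods, then some independent set has one vertex in each class. To see this, represent each vertex by the set consisting of itself and its incident edges. Two such sets meet exactly when the vertices are equal or adjacent.

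**Lemma 3.** *Let $r_1\ge\dots\ge r_P>0$. Suppose that for each $q$ there is a set $O_q$ with $div(O_q)\ge2r_q$ and $|O_q\cap X_i|\ge\lambda^*qk_i$ for all $i$. Then there is a fair ranking with $div(S_q)\ge r_q$ and $S_q\subseteq O_1\cup\dots\cup O_q$ for all $q$.*

*Proof.* Create $k_i$ *slots* for each page $q$ and group $i$. The class of such a slot $t$ consists of the vertices $(t,x)$ with $x\in X_i\cap(O_1\cup\dots\cup O_q)$. Join distinct vertices $(t,x)$ and $(t',x')$, on pages $q$ and $q'$, if $d(x,x')<r_{\max(q,q')}$. An independent set with one vertex per class is a ranking as required. Its elements are distinct because the radii are positive.

Let $I$ be a nonempty set of slots. For each group $i$ occurring in $I$, let $q_i$ be the last page on which it occurs, and let $t_i\in I$ be a slot of group $i$ on that page. Order these groups so that $q_{i_1}\ge q_{i_2}\ge\cdots$, and put $U_j=k_{i_1}+\dots+k_{i_j}$. By Lemma 1,
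$$|I|\le\sum_jk_{i_j}q_{i_j}=\sum_j\frac{k_{i_j}}{U_j}\cdot q_{i_j}U_j\le\lambda^*\max_j\,q_{i_j}U_j.$$
Fix a maximizing $j$ and let $q=q_{i_j}$. Consider the vertices $(t_i,o)$ with $i\in\{i_1,\dots,i_j\}$ and $o\in O_q\cap X_i$. They belong to classes of $I$ because $q_i\ge q$, and there are at least $\lambda^*qU_j\ge|I|$ of them.

If $(t',x')$ is equal or adjacent to $(t_i,o)$, then $d(x',o)<r_{q_i}\le r_q$. Since $div(O_q)\ge2r_q$, this holds for at most one $o$. The closed neighborhoods of these vertices are therefore pairwise disjoint, and Theorem 1 applies. ∎

**Theorem 2.** *Every instance has a $(\frac12,\lambda^*)$-approximate fair ranking.*

*Proof.* Apply Lemma 3 with $r_q=\mathtt{OPT}_f(\lambda^*q)/2$ and optimal solutions $O_q$. ∎

### B. Lower Bounds

Both parameters in Theorem 2 are optimal for every quota vector, regardless of running time.

**Theorem 3.** *Fix $k_1,\dots,k_m$. In each of the following cases, some instance has no $(\alpha,\lambda)$-approximate fair ranking:*

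*(a) $\lambda<\lambda^*$ and $\alpha>0$, where the instance can be taken on the real line;*

*(b) $\lambda<\lambda^*+1$ and $\alpha>\frac12$.*

*Proof.* Let $L$ be a large integer. Constants in $O(\cdot)$ may depend on $\lambda$ and the quotas. Put $W_j=k_1+\dots+k_j$ and $q_j=\lfloor(L-m)/(\lambda W_j)\rfloor$, so that $q_1\ge\dots\ge q_m\ge1$. For a value $P\ge q_1$ chosen below, let $N=\lceil\lambda Pk_m\rceil$ and $\rho_j=(\alpha/N)^{m+1-j}$.

The instance consists of $L$ *sites* and $m-1$ *reservoirs*, any two of which are at distance at least $1$. Each site contains an element of every group. For $2\le j\le m$, reservoir $j$ consists of $N$ elements of group $j$, spaced $\rho_j$ apart on a line. Its diameter is less than $\alpha\rho_{j+1}$.

For every $j\in[m]$ we have $\mathtt{OPT}_f(\lambda q_j)\ge\rho_{j+1}$. Indeed, groups $1,\dots,j$ need at most $\lambda q_jW_j+m\le L$ elements and can use distinct sites, while the other groups use their reservoirs. So in an $(\alpha,\lambda)$-approximate ranking, $S_{q_j}$ has at most one element of group $j$ outside the sites. The number of its elements of group $j$ inside the sites is thus at least
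$$q_jk_j-1=\frac L\lambda\cdot\frac{k_j}{W_j}-O(1).\tag{3}$$

(a) Let $P=q_1$. Let each site have one element per group and diameter less than $\alpha\rho_2$. This instance can be placed on the line. The set $S_P$ has at most one element in each site. Summing (3) over $j$ gives $L\lambda^*/\lambda-O(1)\le L$, which fails for large $L$.

(b) Let $\rho=\rho_2/4$. Each site now has $L$ *centers* with $L$ *leaves* each, all in group 1, and one *hub* from every other group. Join each center to its own leaves and each hub to all leaves of its site, by edges of length $\rho$. Use shortest-path distances within a site, and distance exactly $1$ between different sites or reservoirs. This is a metric because each site and reservoir has diameter at most $1$.

Let $q'=\lfloor L^2/(\lambda k_1)\rfloor$ and $P=\lfloor L^3/(\lambda k_1)\rfloor$. The centers and reservoirs show that $\mathtt{OPT}_f(\lambda q')\ge4\rho$. The leaves and reservoirs show that $\mathtt{OPT}_f(\lambda P)\ge2\rho$. Hence $div(S_{q'})>2\rho$ and $div(S_P)>\rho$.

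By (3) for $j\ge2$, the set $S_{q'}$ contains $a\ge L(\lambda^*-1)/\lambda-O(1)$ hubs. Each is the only element of $S_{q'}$ in its site. No site contains two leaves of $S_{q'}$. So $S_{q'}$ contains $b\ge q'k_1-L$ centers, all outside those $a$ sites. None of the $aL^2+bL$ leaves adjacent to these hubs and centers lies in $S_P$. Counting group 1 gives
$$Pk_1\le L^3+L^2-aL^2-bL.$$
Dividing by $L^3$ yields $(\lambda^*+1)/\lambda\le1+O(1/L)$, which fails for large $L$. ∎

### C. Relaxing the Quotas Instead

One may prefer to compete with the fair optimum of the same size and relax the quotas. The threshold is the same.

**Theorem 4.** *If $|X_i|\ge Pk_i$ for all $i$, there are sets $S_1\subset\dots\subset S_P$ such that, for all $q$ and $i$,*
$$|S_q|=qk,\qquad div(S_q)\ge\tfrac16\mathtt{OPT}_f(q),\qquad|S_q\cap X_i|\ge\lfloor q/\lambda^*\rfloor k_i.$$
*The factor $1/\lambda^*$ cannot be increased, even if $\frac16$ is replaced by any positive constant.*

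*Proof.* Write $D_q=\mathtt{OPT}_f(q)$. Take the ranking of Theorem 2 with $\lfloor P/\lambda^*\rfloor$ pages, and give the elements of its page $h$ the *deadline* $\lceil\lambda^*h\rceil$. Elements with deadlines $e$ and $e'$ are at distance at least $D_{\max(e,e')}/2$. At most $k$ elements share a deadline.

We grow a set $S$ in rounds $q=1,\dots,P$, and let $S_q$ be its value after round $q$. An element is *pending* if it has a deadline and is not in $S$. During round $q$ we maintain $div(S)\ge D_q/6$, and $d(x,S)\ge D_e/6$ for each pending $x$ with deadline $e$.

First add the pending elements with deadline $q$, which preserves both conditions. Then, while $|S|<qk$, pick $p$ with $d(p,S)\ge D_q/2$ from a solution attaining $D_q$. Call a pending $x$ with deadline $e$ *close* if $d(p,x)<D_e/4$. If no element is close, add $p$, which also preserves both conditions.

Otherwise, add a close $x$ with the smallest deadline $e$. Since $e>q$, it satisfies $d(x,S)\ge D_q/2-D_e/4\ge D_q/4$. Let $x'$ be another pending element, with deadline $e'$. If $e'\ge e$, then $d(x,x')\ge D_{e'}/2$. If $e'<e$, then $x'$ is not close, so
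$$d(x,x')\ge\max\{D_e/2,\ (D_{e'}-D_e)/4\}\ge D_{e'}/6.$$
All deadlines are met, which gives the group counts.

For optimality, suppose that $\lfloor\beta q\rfloor k_i$ elements per group could be guaranteed with ratio $\alpha>0$. Use the instance of Theorem 3(a) with $\lambda=1$. The same count gives $\sum_j(\lfloor\beta q_j\rfloor k_j-1)\le L$, and letting $L\to\infty$ gives $\beta\lambda^*\le1$. ∎

## V. Algorithms

Theorem 1 rests on Sperner's lemma and does not supply an efficient algorithm. We now construct rankings by rounding the plan of Lemma 2.

### A. Algorithm for $m=2$

With two groups, it suffices to change the greedy rule. Among the admissible elements, FDR1 takes the one farthest from the *entire other group*.

> **Algorithm 1: FDR1**
>
> 1. Compute a plan with dilation $\lambda^*=1+k_2/k$, and set $S\gets\emptyset$.
> 2. For each page $q=1,\dots,P$ and each $i\in\{1,2\}$, repeat $k_i$ times:
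>    among the $x\in X_i$ with $d(x,S)\ge r_q/2$, choose one maximizing $d(x,X_{3-i})$, and add it to $S$ and $R_q$.

**Approximation Ratio:** We only need to show that a choice is always available.

**Lemma 4.** *Step 2 always finds an element.*

*Proof.* Suppose that it fails for group $i$ on page $q$, and let $j=3-i$. Call an element of $X_j$ chosen on page $h$ *exposed* if its distance to $X_i$ is less than $r_h/2$. Let $C$ consist of the chosen elements of $X_i$ and the exposed elements.

Every $x\in X_i$ has $d(x,S)<r_q/2$. Since the radii are non-increasing, it follows that $d(x,C)<r_q/2$. So $|C|$ balls of radius $r_q$ cover $X_i$, and (2) gives $|C|\ge\lambda^*qk_i$. Fewer than $qk_i$ elements of $X_i$ have been chosen, so an exposed element exists. Let $x^*$ be the last one, chosen on page $h\le q$.

Let $C'\supseteq C$ consist of all chosen elements of $X_i$ and the elements of $X_j$ chosen no later than $x^*$. Then $|C'|<N$, where $N=qk_i+hk_j$.

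Consider any $x\in X_j$ at the moment $x^*$ was chosen. If $x$ was not admissible, then $d(x,C')<r_h/2$. Otherwise $d(x,X_i)\le d(x^*,X_i)<r_h/2$, and so $d(x,C)<r_h/2+r_q/2\le r_h$. Thus the balls of radius $r_h$ around $C'$ cover $X$, and (2) gives $|C'|\ge\lambda^*hk$. Therefore
$$\lambda^*N=\lambda^*qk_i+\lambda^*hk_j<N+Nk_j/k\le\lambda^*N,$$
a contradiction. ∎

**Theorem 5.** *FDR1 returns a $(\frac14,\lambda^*)$-approximate fair ranking.*

*Proof.* By Lemmas 4 and 2, $div(S_q)\ge r_q/2\ge\mathtt{OPT}_f(\lambda^*q)/4$. ∎

**Complexity Analysis:** Binary search finds the radii with $O(P\log n)$ linear programs. The rest takes $O(n^2)$ time.

**Comparison with Prior Art:** FairSwap [2], SFDM1 [1], and the local search of [8] all remove selected elements to repair a solution. FDR1 never removes an element, and its dilation is optimal by Theorem 3.

### B. Algorithm for General $m$

Fix a plan with dilation $\lambda$. An *option* is a pair $(q,x)$ of positive *weight* $y_q(x)$. Options $(q,x)$ and $(h,x')$ *conflict* if $d(x,x')<r_{\max(q,h)}$. By (2),
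$$\text{the options of page }h\text{ that conflict with a given option weigh at most }\tfrac1{\lambda h}\text{ in total.}\tag{4}$$
We seek a set $A$ of pairwise non-conflicting options such that
$$|\{(h,x)\in A:h\le q,\ x\in X_i\}|\ge qk_i\qquad\text{for all }q\text{ and }i.\tag{5}$$
Given $A$, sort the options of each group by page and assign them to $R_1,R_2,\dots$ in batches of $k_i$. Then $S_q$ uses only options of pages at most $q$, so $div(S_q)\ge r_q$.

FDR2 treats early and late pages differently. Early pages need exact counts but have few conflicts, so their elements are drawn one at a time. For a late page $q$, essentially only the pages between $q/w$ and $q$ matter. By (4), they contribute conflict weight about $(\ln w)/\lambda$. We can accept options with prescribed probabilities as long as this weight stays slightly below $1$.

For an integer $\lambda\ge2$, put
$$Q=\lambda^{10},\qquad\tau=\lceil1+10\ln\lambda\rceil\ge H_Q,\qquad\nu=\lambda-55\tau-5.$$
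Let $\bar\lambda$ be the least such integer with
$$\lambda\ge220\tau\qquad\text{and}\qquad\nu\ge\ln(\lambda w)+12.\tag{6}$$
Then $\bar\lambda=\ln w+O(\log\log w)$ as $w\to\infty$, and $m\le e^{\bar\lambda}$.

A *sweep* of an ordered list of options activates each option $v$ independently with probability $p_v$. It accepts $v$ if $v$ is activated and conflicts with no option accepted earlier in the sweep. Let $a_v$ be the probability of the second condition. It depends only on the values $p_u$ for earlier options $u$, and $v$ is accepted with probability $p_va_v$.

> **Algorithm 2: FDR2**
>
> Compute a plan with dilation $\lambda=\bar\lambda$. Repeat the following until it does not fail.
>
> 1. *Drawing.* Set $A\gets\emptyset$. For each $q=1,\dots,\min(Q,P)$ and each group $i$, repeat $2k_i$ times: consider the options of page $q$ and group $i$ that conflict with nothing in $A$. Fail if they weigh less than $k_i/2$. Otherwise draw one with probability proportional to its weight and add it to $A$.
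> 2. *Pruning.* Let $V$ be the list, ordered by page, of the options $(q,x)$ with $q>Q$ that conflict with nothing in $A$ and satisfy $\sum_{h\le q/(\lambda w)}y_h(B(x,r_q))\le1/\lambda$.
> 3. *Calibration.* For each $v=(q,x)\in V$ in order, compute an estimate $\hat a_v$ of $a_v$ from $O(\nu^4\log n)$ independent sweeps of the earlier options. Fail if $\hat a_v<8/\nu$. Otherwise set $\pi_v=\lambda y_q(x)/\nu$ and $p_v=\pi_v/\hat a_v$.
> 4. *Selection.* Run a fresh sweep of $V$ and add the accepted options to $A$. Fail if (5) does not hold. Otherwise return the resulting ranking.

**Approximation Ratio:** The options in $A$ never conflict, so we only need to bound the failure probability. We analyze Step 1 for arbitrary $\lambda$ and $Q$, with $gk_i$ draws in place of $2k_i$, because this also yields a simpler algorithm. For $q\in[P]$ and $i\in[m]$, define
$$Z_{q,i}=\sum_{(h,x)\text{ drawn},\ h\le q}\lambda q\cdot y_q\big(X_i\cap B(x,r_q)\big).$$
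The options of page $q$ and group $i$ that conflict with these draws weigh at most $Z_{q,i}/(\lambda q)$. In particular, Step 1 can fail at $(q,i)$ only if $Z_{q,i}>\lambda qk_i/2$.

**Lemma 5.** *For every $\theta>0$,*
$$\mathbb E\,e^{\theta Z_{q,i}}\le\exp\Big(2gk_i(e^\theta-1)\sum_{h\le\min(q,Q)}\min\{w,q/h\}\Big).$$

*Proof.* Each draw contributes a term $\zeta\in[0,1]$, where draws cancelled by a failure contribute $0$. We have $e^{\theta\zeta}\le1+(e^\theta-1)\zeta$. It therefore suffices to bound the conditional means of the terms by constants whose sum over page $h$ is at most $2gk_i\min\{w,q/h\}$.

Bounding every term by $1$ gives the sum $gk\le gwk_i$. Alternatively, a draw for group $j$ selects $x$ with conditional probability at most $2y_h(x)/k_j$. This gives the sum
$$2g\lambda q\sum_{x\in X}y_h(x)\,y_q\big(X_i\cap B(x,r_q)\big)=2g\lambda q\sum_{x'\in X_i}y_q(x')\,y_h(B(x',r_q))\le\frac{2gk_iq}h.$$
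For each page we use the smaller of the two. ∎

The next three lemmas use the parameters of FDR2.

**Lemma 6.** *With probability at least $0.98$, Step 1 does not fail and the following hold.*

*(i) For all $Q<q\le P$ and all $i$, the values $\pi_v$ of the options of $V$ with page $q$ and group $i$ sum to at least $(1+3/\nu)k_i$.*

*(ii) For each $v\in V$, the values $\pi_u$ of the earlier options of $V$ that conflict with $v$ sum to at most $1-10/\nu$.*

*Proof.* Apply Lemma 5 with $g=2$ and $\theta=4$. Since $e^4-1<54$, we get $\mathbb E\,e^{4Z_{q,i}}\le e^{216\tau qk_i}$. By Markov's inequality,
$$\Pr[Z_{q,i}\ge55\tau qk_i+\lambda/4]\le e^{-4\tau qk_i-\lambda}\le e^{-4q}/m.$$
These probabilities sum to less than $0.02$. Assume that none of the events occurs. By (6), $Z_{q,i}<\lambda qk_i/2$ for all $q$ and $i$, so Step 1 does not fail.

(i) Conflicts with $A$ remove weight at most $55\tau k_i/\lambda+1/(4q)\le(55\tau+1)k_i/\lambda$. For the second pruning rule, exchanging the order of summation and using (2) gives
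$$\sum_{x\in X_i}y_q(x)\sum_{h\le q/(\lambda w)}y_h(B(x,r_q))\le\frac q{\lambda w}\cdot\frac k{\lambda q}=\frac{k_1}{\lambda^2}.$$
So that rule removes weight at most $k_i/\lambda$. The remaining weight is at least $(\lambda-55\tau-2)k_i/\lambda=(\nu+3)k_i/\lambda$. Multiplying by $\lambda/\nu$ proves (i).

(ii) Let $v$ have page $q$. By pruning, the pages $h\le q/(\lambda w)$ contribute weight at most $1/\lambda$. By (4), the other pages up to $q$ contribute at most $(1+\ln(\lambda w))/\lambda$. Multiplying by $\lambda/\nu$ and using (6) proves (ii). ∎

From now on, fix an outcome of Step 1 as in Lemma 6.

**Lemma 7.** *With probability at least $0.9$, Step 3 does not fail, and every $v=(q,x)\in V$ satisfies $|p_va_v-\pi_v|\le\pi_v/\nu$ and $p_v\le\lambda y_q(x)/8<1$.*

*Proof.* We have $|V|\le n^2$. By Hoeffding's inequality and a union bound, with probability at least $0.9$ every estimate computed satisfies $|\hat a_v-a_v|\le\nu^{-2}$. Assume this and argue by induction along $V$. The induction hypothesis and Lemma 6(ii) give
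$$a_v\ge1-(1+1/\nu)(1-10/\nu)\ge9/\nu.$$
Hence $\hat a_v\ge8/\nu$ and $|a_v/\hat a_v-1|\le1/\nu$. The claims follow from $p_v=\pi_v/\hat a_v$ and $y_q(x)\le1/(\lambda q)$. ∎

Acceptances are not independent, and changing one activation can affect all later pages. The next lemma shows that the expected effect up to page $q$ is at most $q^{1/4}$, which is small enough for concentration.

**Lemma 8.** *For fixed probabilities as in Lemma 7, Step 4 fails with probability at most $1/Q$.*

*Proof.* Step 1 ensures (5) for $q\le Q$. Fix $q>Q$ and a group $i$, and consider only the options of $V$ with page at most $q$. Let $F$ be the number of accepted options of group $i$. Step 1 supplied $2Qk_i$ options of this group, so we need $F\ge(q-2Q)k_i$. By Lemmas 6 and 7,
$$\mathbb EF\ge(1-1/\nu)(1+3/\nu)(q-Q)k_i\ge(1+1/\lambda)(q-Q)k_i\ge(q-2Q)k_i+t,$$
where $t=qk_i/\lambda$.

A *chain* is a sequence $v_0,\dots,v_\ell$ with $\ell\ge0$, increasing in the order of $V$, in which consecutive options conflict. Let $c_v$ be the sum of $p_{v_1}\cdots p_{v_\ell}$ over all chains that start at $v_0=v$ and end in group $i$.

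By (4) and Lemma 7, the options of page $h$ that conflict with a given option have total activation probability at most $1/(8h)$. Summing over the non-decreasing page sequences of chains gives
$$c_v\le\prod_{h=Q+1}^q\Big(1-\frac1{8h}\Big)^{-1}\le\exp\Big(\sum_{h=2}^q\frac1{4h}\Big)\le q^{1/4}.$$
The same bound holds for chains read backward from a fixed last option. The activation probabilities in group $i$ sum to at most $\lambda qk_i/8$. Grouping chains by their last option therefore gives
$$\sum_vp_vc_v\le\tfrac18\lambda k_iq^{5/4},\qquad\text{and hence}\qquad\sum_vp_vc_v^2\le\tfrac18\lambda k_iq^{3/2}.$$

Consider two sweeps whose activations differ only at $v$. If the acceptance of $u\ne v$ differs, then $u$ is activated, and the acceptance of some earlier option conflicting with $u$ also differs. By induction, $u$ ends a chain from $v$ whose other members are all activated. So, given any activations before $v$, switching the activation of $v$ changes the conditional expectation of $F$ by at most $c_v$.

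Expose the activations in order. The Doob martingale of $F$ has increments of absolute value at most $b=q^{1/4}$. Its conditional variances sum to at most $\sigma^2=\lambda k_iq^{3/2}/8$. For such a martingale, Freedman's inequality [20] bounds the probability of a downward deviation of at least $t$ by $\exp(-t^2/(2\sigma^2+2bt))$. Here $2\sigma^2+2bt\le\lambda k_iq^{3/2}$ and $q>\lambda^{10}$, so
$$\Pr[F\le\mathbb EF-t]\le\exp(-\sqrt q/\lambda^3)\le\exp(-\lambda q^{1/10}).$$
Finally, $m\le e^\lambda$ and $q^{1/10}-1\ge(\ln q)/10$. The sum over all $i$ and all $q>Q$ is thus at most $\sum_{q>Q}q^{-\lambda/10}\le\sum_{q>Q}q^{-2}\le1/Q$. ∎

**Theorem 6.** *Let $\lambda=\bar\lambda$ or $\lambda=\lceil9(1+\ln w)\rceil$. Any plan with dilation $\lambda$ can be rounded, in expected polynomial time, to a fair ranking in which $div(S_q)\ge r_q$ and $S_q$ lies in the union of the supports of $y_1,\dots,y_q$. In particular, a $(\frac12,\lambda)$-approximate fair ranking can be found in expected polynomial time.*

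*Proof.* For $\lambda=\bar\lambda$, Lemmas 6–8 show that an attempt of FDR2 succeeds with probability above $\frac12$.

For the other value, run only Step 1, with $g=1$ and $Q=P$. We have
$$\sum_{h\le q}\min\{w,q/h\}\le\int_0^q\min\{w,q/s\}\,ds=q(1+\ln w).$$
Since $\frac92-2(e-1)>1$, Lemma 5 with $\theta=1$ gives $\Pr[Z_{q,i}>\lambda qk_i/2]\le(ew)^{-q}$. An attempt thus fails with probability at most $m/(ew-1)<\frac12$, and otherwise it satisfies (5).

Each attempt takes polynomial time, as noted below. The last claim follows from Lemma 2. ∎

**Complexity Analysis:** There are at most $nP\le n^2$ options, and $\bar\lambda=O(\log n)$. An attempt makes $O(n)$ draws and $O(n^2\log^5n)$ sweeps. The running time is therefore polynomial for arbitrary $m$ and $k$. The constants in (6) are large, with $\bar\lambda>2\cdot10^4$, so the bound $\bar\lambda$ is of asymptotic interest. For moderate $m$, the second variant or the greedy ranking has a smaller dilation.

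**Comparison with Prior Art:** The polynomial-time roundings in [5], [9] handle one radius and meet the quotas only approximately or in expectation. FDR2 handles all radii at once and fills every page exactly, even if all $k_i=1$. Its benchmark is dilated, as that of any ranking must be. For equal quotas, it lowers the greedy dilation $m$ to $(1+o(1))H_m$.

Beating the ratio $\frac12$ is NP-hard for every fixed $m$ and $\lambda$, by the clique reduction of [5]. Let $X_1$ be the vertex set of a graph, give non-adjacent vertices distance $1$, and let all other distances be $2$. A first page with ratio above $\frac12$ then contains a clique of size $k_1$ whenever one of size $\lceil\lambda k_1\rceil$ exists.

### C. Streaming Algorithm

As in [1], assume that the least and greatest distances $d_{min}$ and $d_{max}$ are known, and put $\Delta=d_{max}/d_{min}$. For $\varepsilon\in(0,1)$, let $\mathcal U$ be the set of guesses $d_{min}(1-\varepsilon)^{-j}\le d_{max}$ with $j=0,1,\dots$. Let $K=Pk$.

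The stream processing is the group-specific part of SFDM2, which builds on [21]. For each $\mu\in\mathcal U$ and group $i$, keep a candidate $S_{\mu,i}$. Add an arriving $x\in X_i$ to it if $|S_{\mu,i}|<K$ and $d(x,S_{\mu,i})\ge\mu$. Let $T$ be the union of the candidates.

For post-processing, call group $i$ *saturated* at $\mu$ if $|S_{\mu',i}|=K$ for some guess $\mu'\ge\mu$. Call $\mu$ *integrally feasible* for page $q$ if $T$ contains a set with pairwise distances at least $\mu$ and with $\lceil\lambda qk_i\rceil$ elements from each group $i$ that is not saturated at $\mu$. Call it *fractionally feasible* if (2) can be met on $T$ for those groups with $r_q=\mu/2$.

Fix one of the two notions, and let $\mu_q$ be the largest feasible guess for page $q$. A guess feasible for $q$ is feasible for $q-1$, so $\mu_1\ge\dots\ge\mu_P$.

**Approximation Ratio:** The first step is the standard net argument (cf. [2], [7]).

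**Lemma 9.** *For either notion, $\mu_q$ exists and $\mu_q\ge\frac{1-\varepsilon}3\mathtt{OPT}_f(\lambda q)$.*

*Proof.* Let $D=\mathtt{OPT}_f(\lambda q)$, and let $\mu$ be the largest guess not exceeding $\max\{d_{min},D/3\}$. Then $\mu\ge(1-\varepsilon)D/3$. If group $i$ is not saturated at $\mu$, every element of $X_i$ is at distance less than $\mu$ from $S_{\mu,i}$.

In a solution attaining $D$, replace each element of such a group by its nearest element of $S_{\mu,i}$. If $\mu=d_{min}$, no element moves. Otherwise the new elements are more than $D-2\mu\ge\mu$ apart. So $\mu$ is integrally feasible. Uniform weights within each group show that it is also fractionally feasible. ∎

**Theorem 7.** *A $(\frac{1-\varepsilon}6,\lambda)$-approximate fair ranking can be computed in one pass. For $\lambda=\lambda^*$, the post-processing is an exhaustive search. For either dilation in Theorem 6, it takes expected time polynomial in $K$ and $|\mathcal U|$.*

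*Proof.* Use integral feasibility for $\lambda^*$ and fractional feasibility otherwise. Set $r_q=\mu_q/2$. Extend $T$ by $\lceil\lambda Pk_i\rceil$ dummy elements of each group $i$, each at distance $d_{max}$ from everything else.

For page $q$, serve the groups saturated at $\mu_q$ by dummies and the other groups by the feasible solution. This gives either sets $O_q$ as in Lemma 3 or a plan. Lemma 3 or Theorem 6 then yields a fair ranking with $div(S_q)\ge r_q$.

Suppose that page $q$ contains a dummy of group $i$. By the containment statements in those results, $i$ is saturated at $\mu_h$ for some $h\le q$. So group $i$ has a candidate with $K$ elements and diversity at least $2r_q$. The ranking has at most $K-1$ real elements, and each is closer than $r_q$ to at most one element of this candidate. Hence we can replace the dummy by an element of the candidate that is at distance at least $r_q$ from all of them.

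Replacing the dummies one at a time preserves $div(S_h)\ge r_h$ for all $h$. Lemma 9 gives the ratio. ∎

**Complexity Analysis:** The algorithm stores $O(mK\log\Delta/\varepsilon)$ elements and computes $O(K\log\Delta/\varepsilon)$ distances per arrival.

**Comparison with Prior Art:** These are the bounds of SFDM2 for a single solution of size $K$, for which its ratio is $\frac{1-\varepsilon}{3m+2}$ without dilation. Theorem 7 shows that the same summary serves all $P$ sizes in one ranking, with optimal dilation and a ratio independent of $m$.

## VI. Conclusion

A fair analogue of the farthest-first ranking can be guaranteed exactly when the dilation is at least $\lambda^*$, which is $H_m$ for equal quotas. At this threshold the best ratio is $\frac12$, the same as that of GMM. For equal quotas, polynomial time suffices up to an additive $O(\log\log m)$ in the dilation, and one pass costs only a constant factor in the ratio.

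Three questions remain open. We do not know whether a $(\frac12,\lambda^*)$-approximate ranking can be found in polynomial time. We also do not know whether dilation $\lambda^*+1$ suffices for the existence of rankings with ratio above $\frac12$. Finally, we have not shown that the streaming ratio $\frac16$ is optimal for its memory.
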